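\documentclass[10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=\arabic*),itemsep=0pt}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bb}{\bm b}
\newcommand{\bone}{\bm 1}
\newcommand{\X}{\mathcal X}
\newcommand{\lc}{\lambda^{\mathrm c}}
\newcommand{\ls}{\lambda^{\ast}}
\newcommand{\rd}{\,\mathrm d}

\title{Approximating maximal tail concordance in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

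\begin{abstract}
The maximal tail concordance measure (MTCM) of $d$ risks is the largest value of their tail copula over all rectangles of unit volume. We ask how accurately it can be computed in polynomial time for max-linear factor models when $d$ is large. A new tail concordance measure, computed from minimum cuts, is shown to place the MTCM between $g$ and $gS(1/g)$ in every dimension, where $g$ is the value of the new measure and $S$ is Specht's ratio. Under the Small Set Expansion Hypothesis, resolving any smaller gap is NP-hard at every level $g\in(0,1)$, already for mixtures of survival Marshall--Olkin copulas. Under this hypothesis and $\mathrm P\ne\mathrm{NP}$, the infimum of the absolute errors attainable in polynomial time is therefore an explicit constant, approximately $0.0436$. The corresponding threshold is also found for rectangles with a bounded ratio of side lengths. For these rectangles we further show, with no complexity assumption, that the minimax error of estimating the MTCM from $k$ tail observations is of order $\min(1,\sqrt{d/k})$ for large $d$, in the absence of bias.
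\end{abstract}

\noindent\emph{Keywords:} Copula; hardness of approximation; minimax rate; minimum cut; Specht's ratio; tail copula\\
\emph{JEL codes:} C02, C14, C61, C63.

\section{Introduction}

Let $C$ be the copula of $d$ continuously distributed risks. The probability that all of them are small at once is described, to first order, by the \emph{tail copula}
\[
\Lambda(\bx)=\lim_{p\downarrow0}\frac{C(p\bx)}{p},\qquad \bx\in[0,\infty)^d;
\]
see \citet{ss06}. Its usual summary, the \emph{tail dependence coefficient (TDC)} $\lambda(\Lambda)=\Lambda(1,\dots,1)$, looks only at cubes. Building on \citet{fsz15}, \citet{kkh23} proposed for $d=2$ to look at all rectangles of unit area and to keep the largest value. For non-degenerate tail copulas, this \emph{maximal tail concordance measure (MTCM)} equals the path-based coefficient of Furman et al.\ \citep{kht26a}. It was extended to $d$ variables by \citet{kht26b} as
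\begin{equation}\label{eq:mtcm}
\ls(\Lambda)=\sup\{\Lambda(\bb):\bb\in(0,\infty)^d,\ b_1\cdots b_d=1\}.
\end{equation}

The case for the MTCM becomes stronger as $d$ grows, since one weakly exposed risk can bring the TDC of a large portfolio close to $0$ while its MTCM stays close to $1$. The measure also becomes harder to evaluate. For $d=2$, \citet{kkh23} compute the empirical MTCM by a search along a line and, under regularity conditions, prove that it converges at the rate $k^{-1/2}$, where $k$ is the number of tail observations. They name multivariate extensions and further inference as open directions. For general $d$, \citet{kht26b} derive formulas for several families and confine the maximizer to a compact set, but a grid on that set has exponentially many points. We know of no earlier algorithmic guarantee or lower bound for~\eqref{eq:mtcm} as $d$ grows.

In this paper, we determine how much of the bivariate tractability can be kept. The answer involves \emph{Specht's ratio}
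\[
S(h)=\frac{(h-1)\,h^{1/(h-1)}}{e\log h},\quad h>1,\qquad S(1)=1,
\]
the sharp upper bound on the ratio of the arithmetic to the geometric mean of numbers in $[1,h]$ \citep{specht60}. Put $\Phi(g)=gS(1/g)$ and $\Phi(0)=0$. We construct a \emph{cut tail concordance measure (CTCM)} $\lc$ that obeys the axioms of \citet{kkh23} and satisfies
\begin{equation}\label{eq:intro}
\lc(\Lambda)\le\ls(\Lambda)\le\Phi(\lc(\Lambda))
\end{equation}
for every tail copula in every dimension. For max-linear factor models, $\lc$ can be computed to any fixed accuracy in polynomial time. Table~\ref{tab} shows that the interval in~\eqref{eq:intro} is short. For instance, $\lc=0.5$ implies $0.5\le\ls\le0.531$, however many risks there are.

Our main result is that no efficient method improves on this curve, assuming the Small Set Expansion Hypothesis (SSEH) of \citet{rs10} and $\mathrm P\ne\mathrm{NP}$. Fix $0<g<\gamma\le1$. Factor models with $\ls\le g$ can be told from those with $\ls\ge\gamma$ in polynomial time if $\gamma>\Phi(g)$. If $\gamma<\Phi(g)$, the task is NP-hard under the SSEH. The same holds with a curve $\Phi_R$ when the longest side of the rectangle is at most $R$ times the shortest. For finite $R$ we also prove an unconditional statistical lower bound. For large $d$ and no bias, the minimax error of estimating the MTCM is of order $\min(1,\sqrt{d/k})$, and the rank-based plug-in estimator attains it.

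\begin{table}[t]
\centering
\begin{tabular}{lccccccc}
\toprule
CTCM $g$ & 0.01 & 0.05 & 0.10 & 0.25 & 0.50 & 0.75 & 0.90\\
\midrule
$\Phi_4(g)$ & 0.013 & 0.063 & 0.126 & 0.316 & 0.531 & 0.758 & 0.901\\
$\Phi_{16}(g)$ & 0.024 & 0.120 & 0.186 & 0.316 & 0.531 & 0.758 & 0.901\\
$\Phi(g)=\Phi_\infty(g)$ & 0.083 & 0.137 & 0.186 & 0.316 & 0.531 & 0.758 & 0.901\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the MTCM in terms of the CTCM, rounded to three decimals.}\label{tab}
\end{table}

Several of our tools are classical. Trading probability against size is the excess mass idea of \citet{hartigan87}; see \citet{gao25} for the complexity of finding small sets of given probability. Replacing a size constraint by a linear penalty is standard in submodular optimization \citep{nagano11}, and the reduction to minimum cuts is that of \citet{picard76}. Our hardness proof starts from the biclique gap of \citet{man18}. Graph products are a familiar way to amplify such gaps \citep{khot06}, and we use one to change the proportions of the biclique. The statistical upper bound uses Vapnik--Chervonenkis theory in the manner of \citet{goix15}, and the lower bound is a second moment calculation for a planted partition as in \citet{mns15}. For the estimation of tail dependence functions themselves, see \citet{dh98} in fixed dimension and \citet{bucher26} in high dimension.

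Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:cut} introduces the CTCM, states the threshold and explains it through examples. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:concl} lists what remains open. Auxiliary results and proofs are collected in the appendices.

\section{Tail copulas and maximal tail concordance}\label{sec:setup}

Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$, and inequalities between vectors are componentwise. It follows directly from the definition that a tail copula is nondecreasing, positively homogeneous, $1$-Lipschitz for the $\ell_1$-norm and bounded by $\min_jx_j$. It is \emph{tail independent} if $\Lambda\equiv0$ and \emph{tail comonotonic} if $\Lambda(\bx)\equiv\min_jx_j$.

The axioms of \citet{kkh23} make sense for every $d$. A \emph{strict tail concordance measure} is a functional of $\Lambda$ that is monotone for the pointwise order, is continuous under pointwise convergence, equals $0$ exactly under tail independence and equals $1$ exactly under tail comonotonicity.

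It is convenient to scale a rectangle so that its shortest side, rather than its volume, equals $1$.

\begin{definition}[MTCM with a given aspect ratio]
For $R\in(1,\infty]$, let
\[
\X_R=\Big\{\bx\in[1,\infty)^d:\min_jx_j=1,\ \max_jx_j\le R\Big\},\qquad t(\bx)=\frac1d\sum_{j=1}^d\log x_j,
\]
and define
\[
\ls_R(\Lambda)=\sup_{\bx\in\X_R}\Lambda(\bx)e^{-t(\bx)}.
\]
\end{definition}

The rectangle with sides $\bb=e^{-t(\bx)}\bx$ has unit volume, and $\Lambda(\bb)=\Lambda(\bx)e^{-t(\bx)}$. Hence $\ls_\infty=\ls$. For $d=2$ and $R=L^2$, we recover the maximum of $\Lambda(b,1/b)$ over $b\in[1/L,L]$, on which the estimators of \citet{kkh23} are based.

\begin{example}[Factor models]\label{ex:factor}
Let $(a_{jr})$ be a nonnegative $d\times m$ matrix with row sums at most $1$. Then
\begin{equation}\label{eq:factor}
\Lambda(\bx)=\sum_{r=1}^m\min_{j\in[d]}a_{jr}x_j
\end{equation}
is the tail copula of the survival copula of a max-linear vector with $m$ common unit Fr\'echet factors and one idiosyncratic factor per risk; see \citet{eks12} for such models. We call~\eqref{eq:factor} a \emph{factor model}. The case $m=1$ corresponds to the survival Marshall--Olkin copula, for which $\ls=\prod_ja_{j1}^{1/d}$ \citep[Proposition~3]{kht26b}. Finite mixtures of survival Marshall--Olkin copulas therefore also have tail copulas of the form~\eqref{eq:factor}.
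\end{example}

In statements about running time, $R$ is fixed and is rational or infinite. A factor model is given by its matrix, with rational entries written in binary, so both $d$ and $m$ are part of the input.

The SSEH concerns regular edge-weighted graphs. The expansion of a vertex set is the proportion of its weighted degree that goes to vertices outside it. The hypothesis says that for each $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish: some set containing a fraction $\delta$ of the vertices has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. It is a standard but unproved assumption, and we indicate each place where it is used.

\section{The cut measure and the approximation threshold}\label{sec:cut}

\subsection{Definition and basic properties}

For $h>1$, let
\[
\psi_h(u)=\{1+(h-1)u\}h^{-u},\qquad u\ge0.
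\]
This function is strictly log-concave and equals $1$ at $u=0$ and $u=1$. Its maximum is $S(h)$ and is attained at $u_h=1/\log h-1/(h-1)$. Since $1<(h-1)/\log h<(h+1)/2$, we have $0<u_h<1/2$. For $g\in(0,1)$, put
\begin{equation}\label{eq:theta}
h=\min(R,1/g),\qquad \theta_R(g)=g\,\frac{h-1}{\log h},\qquad \Phi_R(g)=gS(h),
\end{equation}
and let $\theta_R$ and $\Phi_R$ take the value $0$ at $g=0$ and the value $1$ at $g=1$.

The MTCM $\ls_R(\Lambda)$ is the least $g$ such that $\Lambda(\bx)\le ge^{t(\bx)}$ on $\X_R$. On this set $t\le\log R$ and $\Lambda\le1$, so only points with $0\le t(\bx)\le\log h$ can violate the inequality. We replace $t\mapsto ge^t$ by its chord over this interval, which is $t\mapsto g+\theta_R(g)t$.

\begin{definition}[Cut tail concordance measure]
For $R\in(1,\infty]$, the \emph{CTCM} is
\[
\lc_R(\Lambda)=\min\{g\in[0,1]:\Lambda(\bx)\le g+\theta_R(g)\,t(\bx)\text{ for all }\bx\in\X_R\}.
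\]
We write $\lc=\lc_\infty$.
\end{definition}

The definitions of $\ls_R$ and $\lc_R$ apply unchanged to any function $G:\X_R\to[0,1]$, such as an empirical tail copula.

\begin{proposition}[Axioms]\label{prop:axioms}
For every $R\in(1,\infty]$, the CTCM is a strict tail concordance measure.
\end{proposition}

The advantage of the chord is that $t(\bx)$ is a sum of functions of single coordinates. Maximizing $\Lambda(\bx)-\theta t(\bx)$ then becomes a network problem.

\begin{theorem}[Bounds and computation]\label{thm:bounds}
Let $R\in(1,\infty]$.
\begin{enumerate}
\item Every tail copula, in every dimension, satisfies
\[
\lambda(\Lambda)\le\lc_R(\Lambda)\le\ls_R(\Lambda)\le\Phi_R(\lc_R(\Lambda)).
\]
\item Given a factor model and a rational $\varepsilon\in(0,1)$, one can find a number $\hat g$ and a point $\bx\in\X_R$ such that
\[
\lc_R(\Lambda)-\varepsilon\le\hat g\le\lc_R(\Lambda)\qquad\text{and}\qquad\Lambda(\bx)e^{-t(\bx)}\ge\hat g,
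\]
in time polynomial in the input length and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

The algorithm thus returns a stress direction, together with a guarantee that no admissible direction has a value above $\Phi_R(\min(1,\hat g+\varepsilon))$.

\subsection{Limits of polynomial-time approximation}

For fixed $0<g<\gamma\le1$, let $\mathrm{Gap}_R(g,\gamma)$ be the following problem. A factor model is given that satisfies either $\ls_R\le g$ or $\ls_R\ge\gamma$, and one must decide which.

\begin{theorem}[Approximation threshold of the MTCM]\label{thm:main}
Let $R\in(1,\infty]$ and $0<g<\gamma\le1$.
\begin{enumerate}
\item If $\gamma>\Phi_R(g)$, then $\mathrm{Gap}_R(g,\gamma)$ can be solved in polynomial time.
\item If $\gamma<\Phi_R(g)$ and the SSEH holds, then $\mathrm{Gap}_R(g,\gamma)$ is NP-hard. This remains true for equally weighted mixtures of survival Marshall--Olkin copulas whose parameters take only two fixed values.
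\item Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\ls_R$ of a factor model to within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

Part~2) says that the loss caused by the chord is intrinsic to the MTCM, at every level of dependence and for every aspect ratio. Part~3) does not use the SSEH, and it should be compared with Theorem~\ref{thm:bounds}~2). The optimal absolute and relative errors can be read off the curve.

\begin{corollary}[Optimal errors for factor models]\label{cor}
Let $\alpha_R=\frac12\max_{g\in[0,1]}\{\Phi_R(g)-g\}$.
\begin{enumerate}
\item The value $\ls_R$ can be computed in polynomial time with any fixed absolute error greater than $\alpha_R$. Under the SSEH, attaining any fixed error less than $\alpha_R$ is NP-hard.
\item For $R<\infty$, a rectangle whose value is within any fixed factor greater than $S(R)$ of $\ls_R$ can be found in polynomial time. Under the SSEH, attaining any fixed factor less than $S(R)$ is NP-hard, and so is attaining any constant factor when $R=\infty$.
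\end{enumerate}
\end{corollary}

Numerically, $\alpha_\infty\approx0.0436$, with the maximum near $g=0.067$. The factors for $R=4$ and $R=16$ are $S(4)\approx1.264$ and $S(16)\approx2.394$.

\subsection{Examples}

\begin{example}[One weakly exposed risk]
Let $\Lambda(\bx)=\min(ax_1,x_2,\dots,x_d)$ with $a\in(0,1)$. Then $\lambda=a$ and $\ls=a^{1/d}$, so the TDC can be near $0$ while the MTCM is near $1$. At $\bx=(1/a,1,\dots,1)$, the inequality defining $\lc$ is an equality for $g=a^{1/d}$. Hence $\lc=\ls$ in this model.
\end{example}

All our lower bounds use the following family. Let $g>0$ and $h>1$ with $gh\le1$, and let $B$ be a random subset of $[d]$. The \emph{two-level model} is
\begin{equation}\label{eq:twolevel}
\Lambda(\bx)=\E\Big[\min_{j\in[d]}W_jx_j\Big],\qquad W_j=\begin{cases}g,&j\in B,\\ gh,&j\notin B.\end{cases}
\end{equation}
It is the tail copula of a mixture of survival Marshall--Olkin copulas. Every common shock reaches all risks, and $B$ is the set of risks that are partly protected from it.

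\begin{proposition}[MTCM of two-level models]\label{prop:twolevel}
Let $F(T)=\Prob(B\subseteq T)$. For every $R\in[h,\infty]$, the model~\eqref{eq:twolevel} satisfies
\begin{equation}\label{eq:formula}
\ls_R(\Lambda)=\max_{T\subseteq[d]}\ g\{1+(h-1)F(T)\}\,h^{-|T|/d},
\end{equation}
and the maximum is attained at some $T\ne[d]$.
\end{proposition}

In the next two examples, $g\in(0,1)$ and $h=\min(R,1/g)$.

\begin{example}[Sharpness of the upper bound]
Let $B$ consist of one uniformly chosen element. Then $\Lambda(\bx)=(g/d)\sum_j\min(h,x_j)$ on $\X_R$. Convexity of the exponential gives $\min(h,y)\le1+(h-1)\log y/\log h$ for $y\ge1$, and thus $\lambda=\lc_R=g$. By~\eqref{eq:formula}, $\ls_R=g\max_{0\le\ell\le d}\psi_h(\ell/d)$, which tends to $\Phi_R(g)$ as $d\to\infty$. So $\Phi_R$ cannot be lowered in Theorem~\ref{thm:bounds}~1), even for exchangeable copulas.
\end{example}

\begin{example}[A hidden sector]
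Let $B$ be the set of values of $s$ independent uniform draws from $[d]$, where $s\ge h\log h/(h-1)$. Then $F(T)=(|T|/d)^s$. The function $(h^u-1)/(h-1)$ is a probability generating function with mean $h\log h/(h-1)$, so it is at least $u^s$ on $[0,1]$ by Jensen's inequality. Hence $\ls_R=g$.

Now split the risks into two sectors with proportions $u$ and $1-u$. Choose a sector with probability equal to its proportion, and make all $s$ draws from it. Taking $T$ to be the first sector gives $\ls_R\ge g\psi_h(u)$, which is close to $\Phi_R(g)$ when $u$ is close to $u_h$. The MTCM therefore moves from $g$ to about $\Phi_R(g)$ according to whether such a sector exists. The proof of Theorem~\ref{thm:main}~2) builds models in which its existence is hard to decide.
\end{example}

\section{Estimation in high dimensions}\label{sec:est}

In this section $R\in(1,\infty)$ is fixed. Consider $n$ independent observations with continuous margins and copula $C$, and let $\rho_{ij}$ be the rank of the $i$th observation in the $j$th coordinate. For an integer $k\ge1$, the empirical tail copula is
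\[
\hat\Lambda(\bx)=\frac1k\sum_{i=1}^n\bone\{\rho_{ij}\le kx_j\text{ for all }j\in[d]\}.
\]
It maps $\X_R$ into $[0,1]$, and the algorithm of Theorem~\ref{thm:bounds}~2) applies to it as well; see Lemma~\ref{lem:cut}. For $0<p\le1/(2R)$ and $\beta\ge0$, let $\mathcal C_d(p,\beta)$ be the set of $d$-copulas that have a tail copula $\Lambda$ with
\[
|C(p\bx)/p-\Lambda(\bx)|\le\beta\qquad\text{for all }\bx\in[0,2R]^d.
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Suppose that $p=k/n\le1/(6R^2)$.
\begin{enumerate}
\item There is an absolute constant $K$ such that, for every $C\in\mathcal C_d(p,\beta)$, both $\E|\ls_R(\hat\Lambda)-\ls_R(\Lambda)|$ and $\E|\lc_R(\hat\Lambda)-\lc_R(\Lambda)|$ are at most $\min(1,K\sqrt{d/k}+\beta)$.
\item There are constants $c_R>0$ and $d_R$ such that, for $d\ge d_R$, every estimator $\hat\lambda$ satisfies
\[
\sup_{C\in\mathcal C_d(p,0)}\E|\hat\lambda-\ls_R(\Lambda)|\ge c_R\min\big(1,\sqrt{d/k}\big),
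\]
even if the margins are known.
\end{enumerate}
\end{theorem}

With known margins, the empirical TDC has variance at most $1/k$ in every dimension. The factor $\sqrt d$ is thus the cost of optimizing the direction, and it must be paid even if only the optimal value is wanted.

Further data do not remove the computational threshold. In the next statement, a test reads the binary digits of each observed coordinate in order, and each digit read counts towards its running time.

\begin{corollary}[Tests in polynomial time]\label{cor:test}
Fix $0<g<\gamma\le1$, and fix a sufficiently small $p>0$ such that $1/p$ is an integer. Consider testing $\ls_R\le g$ against $\ls_R\ge\gamma$ in $\mathcal C_d(p,0)$, for all $d$, with both error probabilities at most $1/4$.
\begin{enumerate}
\item A sample of size $O(d)$ suffices. If $\gamma>\Phi_R(g)$, it suffices for a test that runs in polynomial time.
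\item Suppose that $\gamma<\Phi_R(g)$, that the SSEH holds and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no randomized test succeeds with sample size and running time polynomial in $d$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:concl}

The MTCM of a factor model can be located efficiently, in any dimension, within a short interval described by Specht's ratio. Under the SSEH and $\mathrm P\ne\mathrm{NP}$, no polynomial-time method can shorten this interval by a fixed amount. Its left endpoint is itself a strict tail concordance measure and can be reported in place of the MTCM for large portfolios. For bounded aspect ratios, estimating the MTCM to a small fixed error takes a number of tail observations proportional to the dimension.

We have not settled the boundary case $\gamma=\Phi_R(g)$, nor estimation with $R=\infty$, which calls for control of the bias on very long rectangles. The SSEH enters only through the biclique gap quoted in Lemma~\ref{lem:man}. A proof that this gap is NP-hard would remove the hypothesis from all our results.

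\appendix
\section*{Appendices}

\section{Auxiliary results}

\subsection{The chord}

\begin{lemma}[Properties of the chord]\label{lem:chord}
Let $R\in(1,\infty]$.
\begin{enumerate}
\item The function $\theta_R$ is continuous and nondecreasing on $[0,1]$, and $g\le\theta_R(g)\le1$.
\item The function $\Phi_R$ is an increasing homeomorphism of $[0,1]$. The function $S$ is increasing and unbounded.
\item For $q\in[0,1]$ and $t\ge0$, the equation $g+\theta_R(g)t=q$ has a unique solution $g=\Gamma(q,t)\in[0,1]$. It is nondecreasing and $1$-Lipschitz in $q$. If $t\le\log R$, then
\begin{equation}\label{eq:pointwise}
\Gamma(q,t)\le qe^{-t}\le\Phi_R(\Gamma(q,t)).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) This follows from $\theta_R(g)=\int_0^1g^{1-u}\min(gR,1)^u\rd u$, which holds for $g\in(0,1]$.

2) Substituting $t=u\log h$ in $S(h)=\max_{u\ge0}\psi_h(u)$ gives
\[
S(h)=\max_{t\ge0}\Big(1+\frac{h-1}{\log h}\,t\Big)e^{-t},\qquad \Phi_R(g)=\max_{t\ge0}\{g+\theta_R(g)t\}e^{-t}.
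\]
The second formula also holds at $g=0$ and $g=1$. Now use 1) and the fact that $(h-1)/\log h$ increases to infinity.

3) The map $g\mapsto g+\theta_R(g)t$ is continuous, vanishes at $0$ and has difference quotients of at least $1$. This proves the assertions other than~\eqref{eq:pointwise}. Let $g=\Gamma(q,t)$. If $g=0$, then $q=0$, and if $g=1$, then $(q,t)=(1,0)$; in both cases~\eqref{eq:pointwise} holds. Otherwise, let $h$ be as in~\eqref{eq:theta}. We claim that $t\le\log h$. For $h=R$ this is assumed, and for $h=1/g$ it follows from $g+\theta_R(g)t=q\le1=g+\theta_R(g)\log h$. Therefore $qe^{-t}=g\psi_h(u)$ with $u=t/\log h\in[0,1]$, and $1\le\psi_h(u)\le S(h)$.
\end{proof}

By Part~3), every $G:\X_R\to[0,1]$ satisfies
\begin{equation}\label{eq:rep}
\lc_R(G)=\sup_{\bx\in\X_R}\Gamma(G(\bx),t(\bx)).
\end{equation}
In particular $\lc_R$, like $\ls_R$, is $1$-Lipschitz for the supremum norm on $\X_R$.

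\subsection{Minimum cuts}

A set of nodes in a directed graph is \emph{closed} if no arc leaves it. For rational node weights of either sign, a closed set of maximal total weight can be found in polynomial time by one minimum cut computation \citep{picard76}.

\begin{lemma}[Computing the CTCM]\label{lem:cut}
Suppose that $G:\X_R\to[0,1]$ is given as
\[
G(\bx)=\sum_rw_r\bone\{\by_r\le\bx\}\qquad\text{or}\qquad G(\bx)=\sum_r\min_ja_{jr}x_j,
\]
with finitely many nonnegative rational parameters. For rational $\varepsilon\in(0,1)$, one can find $\bx\in\X_R$ and $\hat g$ with
$\lc_R(G)-\varepsilon\le\hat g\le\Gamma(G(\bx),t(\bx))$
in time polynomial in the input length and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon/4$. We first show how to maximize $G(\bx)-\theta t(\bx)$ over $\X_R$ to within $2\eta$, for $\theta\in[\eta,1]$.

\emph{Discretization.} The objective is nonnegative at $(1,\dots,1)$ and negative when $t(\bx)>1/\eta$. We may therefore assume that $x_j\le e^{d/\eta}$ for all $j$. Let $N=\lceil2d/\eta^2\rceil$ and $v_\ell=\min\{(1+\eta)^\ell,R\}$ for $0\le\ell\le N$, so that $v_N\ge\min(e^{d/\eta},R)$. Round each coordinate up to the grid $\{v_0,\dots,v_N\}$. This keeps $\bx$ in $\X_R$, does not decrease $G$, and increases $t$ by at most $\eta$.

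On the grid, the second form of $G$ reduces to the first. Discard every factor $r$ with a zero entry. For any other $r$, let $z_1<z_2<\cdots$ be the at most $d(N+1)$ distinct numbers $a_{jr}v_\ell$, and let $z_0=0$. At grid points,
\[
\min_ja_{jr}x_j=\sum_{s\ge1}(z_s-z_{s-1})\bone\{z_s/a_{jr}\le x_j\text{ for all }j\}.
\]

\emph{The network.} Fix $i\in[d]$ and require $x_i=1$. Discard the points $\by_r$ with $y_{ri}>1$ or $\max_jy_{rj}>v_N$. For $j\ne i$ and $1\le\ell\le N$, create a node $(j,\ell)$ of weight $-(\theta/d)\log(v_\ell/v_{\ell-1})$, with an arc to $(j,\ell-1)$ if $\ell\ge2$. For each remaining point $\by_r$, create a node of weight $w_r$. For each $j$ with $y_{rj}>1$, give this node an arc to $(j,\ell)$, where $\ell$ is the least index with $v_\ell\ge y_{rj}$.

A closed set contains an initial segment $(j,1),\dots,(j,\ell_j)$ of each chain, possibly empty, and so defines a grid point by $x_j=v_{\ell_j}$. These nodes have total weight $-\theta t(\bx)$. The point nodes that may be added are exactly those with $\by_r\le\bx$. The maximal weight of a closed set is therefore the maximum of $G(\bx)-\theta t(\bx)$ over grid points with $x_i=1$. We replace the weights by rationals with total absolute error at most $\eta/2$, which loses at most $\eta$. Keeping the best of the $d$ choices of $i$ gives a maximizer over $\X_R$ to within $2\eta$.

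\emph{The search over $g$.} For each multiple $g$ of $\eta$ in $(0,1]$, let $\bx_g$ be the point obtained with $\theta=\theta_R(g)$. Suppose that $\lc_R(G)>\eta$, and let $g$ be the largest such multiple strictly below $\lc_R(G)$. By the definition of $\lc_R$, the supremum of $G-\theta_R(g)t$ exceeds $g$. Hence
\[
G(\bx_g)\ge g-2\eta+\theta_R(g)t(\bx_g).
\]
Since $\theta_R$ is nondecreasing, $\Gamma(G(\bx_g),t(\bx_g))\ge g-2\eta\ge\lc_R(G)-3\eta$. If $\lc_R(G)\le\eta$, every candidate satisfies this last bound. Finally, approximate $\Gamma$ at each candidate from below to within $\eta$ by bisection, and return the largest value together with its point.
\end{proof}

\subsection{Zero blocks of binary matrices}

A \emph{zero block} of a matrix with entries in $\{0,1\}$ is a set of rows and a set of columns on whose product the matrix vanishes. The \emph{density} of a set of rows or columns is its proportion of all rows or columns. We call a matrix \emph{$(u,\delta)$-split} if it has a zero block with row density at least $u-\delta$ and column density at least $1-u-\delta$. We call it \emph{$\delta$-spread} if it has no zero block with both densities at least $\delta$. Both properties persist when $\delta$ increases.

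The following is Lemma~9 in the arXiv version of \citet{man18}, with the edges of a bipartite graph written as the zeros of a matrix.

\begin{lemma}[Manurangsi]\label{lem:man}
Under the SSEH, for every sufficiently small $\delta>0$, it is NP-hard to distinguish square matrices that are $(1/2,\delta)$-split from those that are $\delta$-spread.
\end{lemma}

Specht's ratio is attained at $u_h<1/2$, so we need this gap for other proportions.

\begin{lemma}[Changing the proportions]\label{lem:prop}
Let $u\in(0,1)$ be a dyadic rational. Under the SSEH, for every sufficiently small $\delta>0$, it is NP-hard to distinguish square matrices that are $(u,\delta)$-split from those that are $\delta$-spread.
\end{lemma}

\begin{proof}
Transposition turns a $(u,\delta)$-split matrix into a $(1-u,\delta)$-split matrix and preserves being $\delta$-spread. We next study the Kronecker product $M\otimes M'$, whose entry in row $(r,r')$ and column $(j,j')$ is $M_{rj}M'_{r'j'}$.

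Suppose that $M$ is $(u,\delta)$-split with block $I\times J$, and that $M'$ is $(u',\delta)$-split with block $I'\times J'$. The product vanishes on the rows in $I\times I'$ and the columns outside $J^{\mathrm c}\times(J')^{\mathrm c}$. The density of $I\times I'$ is at least $uu'-2\delta$, and that of $J^{\mathrm c}\times(J')^{\mathrm c}$ is at most $uu'+2\delta$. Thus $M\otimes M'$ is $(uu',3\delta)$-split.

Suppose instead that $M$ and $M'$ are $\delta$-spread. Let $\mathcal I$ be a set of rows of the product with density at least $3\delta$, and let $\mathcal I_r=\{r':(r,r')\in\mathcal I\}$. The set $H$ of those $r$ for which $\mathcal I_r$ has density at least $\delta$ has density at least $2\delta$. For $r\in H$, the set $Z_r$ of columns of $M'$ that vanish on $\mathcal I_r$ has density less than $\delta$. Call $j'$ \emph{bad} if $j'\in Z_r$ for at least half of the $r\in H$. By Markov's inequality, the bad columns have density less than $2\delta$.

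If $j'$ is not bad, then $H_{j'}=\{r\in H:j'\notin Z_r\}$ has density at least $\delta$. For each $r\in H_{j'}$ there is an $r'\in\mathcal I_r$ with $M'_{r'j'}=1$. So if the column $(j,j')$ vanishes on $\mathcal I$, then column $j$ of $M$ vanishes on $H_{j'}$, and such $j$ have density less than $\delta$. Altogether, the columns that vanish on $\mathcal I$ have density less than $3\delta$. Thus $M\otimes M'$ is $3\delta$-spread.

Given a square matrix $M$ of order $n$, define recursively
\[
M_{1/2}=M,\qquad M_u=M_{2u}\otimes M\quad(u<1/2),\qquad M_u=M_{1-u}^\top\quad(u>1/2).
\]
If $u$ has denominator $2^s$ in lowest terms, this takes $s-1$ products and $M_u$ has order $n^s$. By induction, $M_u$ is $(u,3^{s-1}\delta_0)$-split if $M$ is $(1/2,\delta_0)$-split, and it is $3^{s-1}\delta_0$-spread if $M$ is $\delta_0$-spread. Apply Lemma~\ref{lem:man} with $\delta_0=3^{1-s}\delta$.
\end{proof}

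\subsection{Copulas that equal their tail copula near the origin}

Consider the model~\eqref{eq:twolevel}, and let $0<\pi\le g/3$. For $u\in[0,1]$, put $f_j(u)=\E[W_j\bone\{uW_j\le\pi\}]$. Since $g\le W_j\le1$, we have $0\le f_j\le1$ and $\int_0^1f_j=\pi$. Let $Q_j$ be the quantile function of the density $(1-f_j)/(1-\pi)$. It depends on the law of $B$ only through $\Prob(j\in B)$. With $V$ uniform on $(0,1)$, and with $V$, $B$ and the choice of branch independent, let
\begin{equation}\label{eq:sample}
\bm U=\begin{cases}(\pi V/W_1,\dots,\pi V/W_d)&\text{with probability }\pi,\\ (Q_1(V),Q_2(1-V),\dots,Q_d(1-V))&\text{with probability }1-\pi.\end{cases}
\end{equation}

\begin{lemma}[Exact tails]\label{lem:copula}
The distribution function $C$ of $\bm U$ is a copula, and $C=\Lambda$ on $[0,\pi]^d$.
\end{lemma}

\begin{proof}
The two branches contribute $f_j$ and $1-f_j$ to the density of $U_j$, so the margins are uniform. Let $\bm u\in[0,\pi]^d$. In the second branch, $\bm U\le\bm u$ requires both $V$ and $1-V$ to be at most $\pi/(1-\pi)\le1/2$, which has probability zero. The first branch contributes $\pi\Prob(\pi V\le\min_jW_ju_j)$. This equals $\Lambda(\bm u)$ because $W_ju_j\le\pi$.
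\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:axioms}}

Monotonicity follows from~\eqref{eq:rep}. Taking $\bx=(1,\dots,1)$ there shows that $\lambda\le\lc_R\le1$. Hence $\lc_R=1$ under tail comonotonicity, and clearly $\lc_R=0$ under tail independence.

If $\lc_R(\Lambda)=0$, then $\Lambda(\bx)\le\lambda(\Lambda)\max_jx_j=0$ for all $\bx$. If $\lc_R(\Lambda)=1$, then~\eqref{eq:pointwise} and~\eqref{eq:rep} give points $\bx_n\in\X_R$ with $\Lambda(\bx_n)e^{-t(\bx_n)}\to1$. Since $\Lambda\le1$ on $\X_R$, we have $t(\bx_n)\to0$, and so $\bx_n\to(1,\dots,1)$. Thus $\lambda(\Lambda)=1$, and $\Lambda(\bx)\ge\lambda(\Lambda)\min_jx_j$ yields tail comonotonicity.

Finally, let $\Lambda_n\to\Lambda$ pointwise. By the Lipschitz property, the convergence is uniform on the compact set $\{\bx\in\X_R:t(\bx)\le\tau\}$. By~\eqref{eq:pointwise}, the terms of~\eqref{eq:rep} outside this set are at most $e^{-\tau}$. Hence $\limsup_n|\lc_R(\Lambda_n)-\lc_R(\Lambda)|\le e^{-\tau}$ for every $\tau>0$. \qed

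\subsection{Proof of Theorem~\ref{thm:bounds}}

1) The first inequality was shown above. For the others, put $q=\Lambda(\bx)$ and $t=t(\bx)$ in~\eqref{eq:pointwise}, take suprema over $\X_R$, and use~\eqref{eq:rep} and the monotonicity of $\Phi_R$. The argument applies to every $G:\X_R\to[0,1]$.

2) This follows from Lemma~\ref{lem:cut}, together with~\eqref{eq:pointwise} and~\eqref{eq:rep}. \qed

\subsection{Proof of Proposition~\ref{prop:twolevel}}

We decompose $\bx$ into level sets, as in the extension of set functions due to \citet{lovasz83}. Let $\mu$ be the right-hand side of~\eqref{eq:formula}. For $T\subseteq[d]$, let $\bx^T$ equal $h$ on $T$ and $1$ elsewhere. Fix $\bx\in\X_\infty$ and put $T_y=\{j:x_j>y\}$. Since $\min_jx_j=1$,
\begin{equation}\label{eq:level}
\min_jW_jx_j=g\min\Big(h,\min_{j\in B}x_j\Big)=g\Big(1+\int_1^h\bone\{B\subseteq T_y\}\rd y\Big),
\end{equation}
where a minimum over the empty set is $\infty$. Taking expectations gives
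\[
\Lambda(\bx)=\frac1{h-1}\int_1^hg\{1+(h-1)F(T_y)\}\rd y\le\frac{\mu}{h-1}\int_1^he^{t(\bx^{T_y})}\rd y.
\]
The average of $\bx^{T_y}$ over $y\in[1,h]$ has coordinates $\min(x_j,h)$. The geometric mean $e^{t(\cdot)}$ is concave and nondecreasing, so the last expression is at most $\mu e^{t(\bx)}$. Hence $\ls_R\le\mu$.

Conversely, if $T\ne[d]$, then $\bx^T\in\X_R$, and~\eqref{eq:level} shows that $\Lambda(\bx^T)e^{-t(\bx^T)}$ is the term of~\eqref{eq:formula} indexed by $T$. The term indexed by $[d]$ equals $g$ and does not exceed the term indexed by $\emptyset$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

1) By Theorem~\ref{thm:bounds}~1), $\ls_R\le g$ implies $\lc_R\le g$, whereas $\ls_R\ge\gamma$ implies $\lc_R\ge\Phi_R^{-1}(\gamma)>g$. Theorem~\ref{thm:bounds}~2), with a fixed $\varepsilon<\Phi_R^{-1}(\gamma)-g$, separates the two cases.

\medskip\noindent
2) Choose a rational $g_0\in(0,g)$ with $\Phi_R(g_0)>\gamma$, and let $h=\min(R,1/g_0)$. Since $\Phi_R(g_0)=g_0\psi_h(u_h)$, there are a dyadic rational $u\in(0,1)$ and an arbitrarily small $\delta\in(0,g-g_0)$ such that
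\[
g_0\{1+(h-1)(u-\delta)\}h^{-u-\delta}\ge\gamma.
\]
Let $M$ be an instance of order $d$ of the problem in Lemma~\ref{lem:prop}, and put $B_r=\{j:M_{rj}=1\}$. Consider the two-level model with parameters $g_0$ and $h$ in which $B=B_r$ for a uniformly chosen row $r$. It is a mixture of the stated kind, and its matrix can be written down in polynomial time. Observe that $F(T)$ is the density of the rows that vanish on all columns outside $T$.

If $M$ is $(u,\delta)$-split, let $T$ be the complement of the column set of the zero block. Then $|T|/d\le u+\delta$ and $F(T)\ge u-\delta$, so $\ls_R\ge\gamma$ by~\eqref{eq:formula}.

If $M$ is $\delta$-spread, every $T$ satisfies $F(T)<\delta$ or $|T|/d>1-\delta$. In the first case its term in~\eqref{eq:formula} is at most $g_0\{1+(h-1)\delta\}$. In the second case it is at most $g_0h^\delta\le g_0\{1+(h-1)\delta\}$. Since $g_0h\le1$, we obtain $\ls_R\le g_0+\delta<g$. This completes the reduction.

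\medskip\noindent
3) We reduce from the problem of deciding whether a graph has a clique of size $s_0\ge2$. Fix a rational $h\in(1,R]$. Add isolated vertices until the number $d$ of vertices is at least a large constant multiple of $s_0$, where the constant depends only on $h$. We can then assume that
\[
c_0=\frac{\log h}{1-(s_0/d)\log h}\quad\text{satisfies}\quad\log h\le c_0\le h-1-2d^{-2}.
\]
Compute a rational $c\in[c_0,c_0+d^{-2}]$. Use the two-level model with parameters $1/h$ and $h$ in which $B$ equals each singleton with probability $c/\{(h-1)d\}$, each edge with probability $d^{-5}/(h-1)$, and $[d]$ with the remaining probability. Let $e(T)$ be the number of edges inside $T$. By Proposition~\ref{prop:twolevel},
\begin{equation}\label{eq:clique}
h\ls_R=\max_{T\ne[d]}\big\{\exp(\varphi(|T|))+d^{-5}h^{-|T|/d}e(T)\big\},\qquad\varphi(s)=\log\Big(1+\frac{cs}d\Big)-\frac sd\log h.
\end{equation}
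The derivative $\varphi'(s_0)=c/(d+cs_0)-(\log h)/d$ vanishes at $c=c_0$ and increases in $c$ with slope at most $1/d$. Hence $0\le\varphi'(s_0)\le d^{-3}$. Moreover, $\varphi''\le-\kappa/d^2$ on $[0,d]$, where $\kappa=\{(\log h)/h\}^2$. For $d>8/\kappa$ and integers $s\ne s_0$ in $[0,d]$, it follows that
\[
\varphi(s)-\varphi(s_0)\le\frac{|s-s_0|}{d^3}-\frac{\kappa(s-s_0)^2}{2d^2}\le-\frac{\kappa}{4d^2}.
\]
In particular $\varphi(s_0)\ge\varphi(0)=0$, and so $\exp(\varphi(s_0))-\exp(\varphi(s))\ge\kappa/(8d^2)>d^{-3}$. The edge term in~\eqref{eq:clique} lies in $[0,d^{-3}]$, so the maximum is attained at $|T|=s_0$. Knowing $\ls_R$ to within $1/(4h^2d^5)$ therefore determines the integer $\max_{|T|=s_0}e(T)$, and decides whether the clique exists. \qed

\subsection{Proof of Corollary~\ref{cor}}

1) Let $\hat g$ be as in Theorem~\ref{thm:bounds}~2). The interval $[\hat g,\Phi_R(\min(1,\hat g+\varepsilon))]$ contains $\ls_R$ and has length at most $2\alpha_R+\varepsilon$. Its midpoint, computed to sufficient precision, gives the first claim. For the second, let $0\le\alpha<\alpha_R$. Choose $g\in(0,1)$ with $\Phi_R(g)-g=2\alpha_R$, and choose $\gamma\in(g+2\alpha,\Phi_R(g))$. An approximation with error at most $\alpha$ solves $\mathrm{Gap}_R(g,\gamma)$.

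2) Let $R<\infty$. If $\lambda(\Lambda)=0$, then $\Lambda\equiv0$. Otherwise $G=\Lambda/\{R\lambda(\Lambda)\}$ maps $\X_R$ into $[1/R,1]$, so $\lc_R(G)\ge1/R$. For $\varepsilon<1/R$, Lemma~\ref{lem:cut} yields a point $\bx$ with
\[
G(\bx)e^{-t(\bx)}\ge(1-R\varepsilon)\lc_R(G)\ge(1-R\varepsilon)\ls_R(G)/S(R),
\]
where we used $\Phi_R(g)\le gS(R)$. The inequality between the outer terms is invariant under scaling, so it holds for $\Lambda$. The hardness claims follow from Theorem~\ref{thm:main}~2), since the value of a given rectangle can be evaluated efficiently, $\Phi_R(g)/g=S(R)$ for $g\le1/R$, and $\Phi_\infty(g)/g\to\infty$ as $g\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

1) Both functionals are $1$-Lipschitz, so it suffices to bound the expectation of $\sup_{\X_R}|\hat\Lambda-\Lambda|$. This supremum is at most $1$, and we may assume that $d\le k$. Let $\bm U_1,\dots,\bm U_n$ be the observations on the copula scale, with order statistics $U_{(\ell)j}$ in coordinate $j$. Put
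\[
\tilde\Lambda(\by)=\frac1k\sum_{i=1}^n\bone\{\bm U_i\le p\by\},\qquad\hat x_j=\frac{U_{(\lfloor kx_j\rfloor)j}}p,
\]
so that $\hat\Lambda(\bx)=\tilde\Lambda(\hat\bx)$ almost surely. Define
\[
\zeta=\max_j\sup_{x_j\in[1,R]}\Big|\frac{\hat x_j}{x_j}-1\Big|,\qquad\Delta_j=\sup_{\by\in[0,2R]^d,\ y_j\le2}\Big|\tilde\Lambda(\by)-\frac{C(p\by)}p\Big|.
\]
Let $\bx\in\X_R$ and $\zeta\le1$. Then $\hat\bx\in[0,2R]^d$ and $\min_j\hat x_j\le2$. Monotonicity and homogeneity give $|\Lambda(\hat\bx)-\Lambda(\bx)|\le\zeta\Lambda(\bx)\le\zeta$. Consequently,
\begin{equation}\label{eq:split}
\sup_{\X_R}|\hat\Lambda-\Lambda|\le\max_j\Delta_j+\beta+\zeta,
\end{equation}
and this is trivially true when $\zeta>1$.

For fixed $j$, the variables $Y_\ell=(n+1)U_{(\ell)j}/\ell$ form a martingale as $\ell$ decreases from $n$. They have mean $1$ and variance at most $1/\ell$, so Doob's inequality gives $\E\max_{\ell\ge k}(Y_\ell-1)^2\le4/k$. The ratio $\hat x_j/x_j$ equals $Y_{\lfloor kx_j\rfloor}$ times a number in $[1-2/k,1]$. Bounding the maximum over $j$ by the root of the sum of squares, we get $\E\zeta\le2\sqrt{d/k}+2/k$.

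Let $N_j$ be the number of observations with $U_{ij}\le2p$. It has mean $2k$ and variance at most $2k$. Given $N_j$, these observations are an independent sample from the law of $\bm U$ given $U_j\le2p$. Let $D_j$ be $N_j$ times the supremum distance between their empirical and true distribution functions, with $D_j=0$ if $N_j=0$. Then $k\Delta_j\le D_j+|N_j-2k|$.

For a class of sets of Vapnik--Chervonenkis dimension $d$, the expected supremum distance between the empirical and true probabilities in a sample of size $N$ is at most $K_0\sqrt{d/N}$, with $K_0$ absolute \citep[Theorem~8.3.23]{versh18}. Lower orthants in $\mathbb R^d$ have dimension $d$, so $\E[D_j\mid N_j]\le K_0\sqrt{dN_j}$. Changing one observation changes $D_j$ by at most $1$, and the Efron--Stein inequality gives $\operatorname{Var}(D_j\mid N_j)\le N_j$. Using sums of squares again,
\[
\E\max_j\big|D_j-\E[D_j\mid N_j]\big|\le\sqrt{2dk},\qquad\E\max_j|N_j-2k|\le\sqrt{2dk}.
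\]
As $d\le k$, the second bound implies $\E\max_j\sqrt{N_j}\le2\sqrt k$. Hence $\E\max_j\Delta_j\le(2K_0+2\sqrt2)\sqrt{d/k}$, and~\eqref{eq:split} proves the claim.

\medskip\noindent
2) \emph{The models.} Let $h=R$, $g=1/R$ and $\pi=2Rp\le g/3$. By Lemma~\ref{lem:copula}, every law of $B$ gives a copula in $\mathcal C_d(p,0)$. Let $I=[u_h/2,\,u_h/2+1/4]$, an interval inside $(0,1/2)$ with $u_h$ in its interior. Define $\kappa\in(0,1)$ by
\[
4\kappa=g\psi_h(u_h)-\sup_{u\in[0,1]\setminus I}g\psi_h(u).
\]
Let $D=\lfloor d/2\rfloor$, and label $2D$ of the coordinates as $(i,s)$ with $i\in[D]$ and $s=\pm1$. For $\eta\in(0,1]$ and $\sigma\in\{-1,1\}^D\cup\{0\}$, generate $B$ as follows. With probability $1-\kappa$, it is a uniform singleton in $[d]$. Otherwise, choose an ordered pair $i\ne i'$ uniformly, choose signs $(s,s')$ with probability $(1+\eta ss'\sigma_i\sigma_{i'})/4$, and let $B=\{(i,s),(i',s')\}$. Write $F_\sigma$ and $\Lambda_\sigma$ for the resulting set function and tail copula.

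\emph{Separation.} We have $|F_0(T)-|T|/d|\le\kappa$, so each term of~\eqref{eq:formula} for $\sigma=0$ is within $\kappa$ of $g\psi_h(|T|/d)$. Let $T_0$ be a maximizer and $\ell=|T_0|$. By the choice of $\kappa$, for $d\ge d_R$ we have $\ell/d\in I$ and $2\le\ell\le D$. Put $T_\sigma=\{(i,\sigma_i):i\le\ell\}$ and $w=\ell(\ell-1)/\{4D(D-1)\}$, and note that $w\ge u_h^2/8$. For $\sigma\ne0$,
\[
F_0(T_0)\le(1-\kappa)\frac\ell d+\kappa w,\qquad F_\sigma(T_\sigma)=(1-\kappa)\frac\ell d+\kappa(1+\eta)w.
\]
Therefore~\eqref{eq:formula} gives
\begin{equation}\label{eq:sep}
\ls_R(\Lambda_\sigma)-\ls_R(\Lambda_0)\ge c'_R\,\eta,\qquad c'_R=\frac{(h-1)\kappa u_h^2}{8h^2}.
\end{equation}

\emph{Indistinguishability.} The probabilities $\Prob(j\in B)$, and hence the functions $Q_j$, do not depend on $\sigma$. Reveal for each observation the branch in~\eqref{eq:sample}, the variable $V$ and, in the first branch, the set $B$. This can only increase total variation distances. The likelihood ratio $L_\sigma$ of one such record relative to $\sigma=0$ is $1+\eta ss'\sigma_i\sigma_{i'}$ if a pair is revealed, and $1$ otherwise. With $Y=\sum_i\sigma_i\sigma'_i$,
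\[
0\le\E_0[L_\sigma L_{\sigma'}]=1+\pi\kappa\eta^2\,\frac{Y^2-D}{D(D-1)}\le\exp\Big\{\frac{\pi\eta^2Y^2}{D(D-1)}\Big\}.
\]
Let $P_0$ be the law of $n$ records for $\sigma=0$, and let $\bar P$ be their law averaged over uniform $\sigma\in\{-1,1\}^D$. Choose $\eta^2=\min\{1,(D-1)/(8Rk)\}$. Since $n\pi=2Rk$, we have $n\pi\eta^2/(D-1)\le1/4$. For independent uniform $\sigma$ and $\sigma'$, the variable $Y$ is a sum of $D$ independent signs. With an independent standard normal $Z$,
\[
1+\chi^2(\bar P,P_0)\le\E e^{Y^2/(4D)}=\E e^{ZY/\sqrt{2D}}\le\E e^{Z^2/4}=\sqrt2.
\]
The total variation distance between $\bar P$ and $P_0$ is thus at most $\frac12(\sqrt2-1)^{1/2}<1/3$.

Consider the test that rejects $\sigma=0$ when $\hat\lambda\ge\ls_R(\Lambda_0)+c'_R\eta/2$. Its error probabilities under $P_0$ and $\bar P$ sum to at least $2/3$. By~\eqref{eq:sep}, under one of the models the error of $\hat\lambda$ is at least $c'_R\eta/2$ with probability at least $1/3$. The maximal risk is therefore at least $c'_R\eta/6$, which proves the claim. \qed

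\subsection{Proof of Corollary~\ref{cor:test}}

1) Take $k$ to be a large constant multiple of $d$, and $n=k/p$. By Theorem~\ref{thm:minimax}~1) and Markov's inequality, it suffices to compare $\ls_R(\hat\Lambda)$ with $(g+\gamma)/2$. If $\gamma>\Phi_R(g)$, approximate $\lc_R(\hat\Lambda)$ by Lemma~\ref{lem:cut} instead, and compare it with a fixed rational number strictly between $g$ and $\Phi_R^{-1}(\gamma)$.

2) Take the models in the proof of Theorem~\ref{thm:main}~2), and let $\pi=g_0/3$. The copulas of Lemma~\ref{lem:copula} belong to $\mathcal C_d(p,0)$ whenever $p\le g_0/(6R)$. Suppose that a test exists that reads at most $s$ digits of each coordinate of $n$ observations, with $s$, $n$ and the running time polynomial in $d$.

Given the branch and $B$, each coordinate in~\eqref{eq:sample} is a monotone, piecewise linear function of $V$, with rational coefficients computable from $M$ in polynomial time. The first $s$ digits of all coordinates thus form a step function of $V$ with at most $d2^s$ jumps. Drawing $V$ to $s'$ digits changes them with probability $O(d2^{s-s'})$. The branch and the row can likewise be drawn with exponentially small error. Hence the input of the test can be simulated from $M$ in polynomial time, up to a total variation distance of $1/12$. Running the test on the simulated input solves the problem of Lemma~\ref{lem:prop} with error probability at most $1/3$. Under the SSEH, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

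\end{document}
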